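# The Search Exponent of Joint Decoding: Bounded-Depth Complexity of Random Codes on Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive decoding searches one codebook at a time, whereas exhaustive joint decoding searches the product of all codebooks. We determine how large a search is needed in the following setting. The channel is a discrete memoryless multiple-access channel with a fixed number of users and aligned blocks of length $n$. The codebooks are i.i.d. The decoder is an AND/OR/NOT circuit of unbounded fan-in that receives the codebooks as part of its input.

For every rate tuple $R$ in the interior of the polytope defined by the input distribution, we give a single-letter exponent $\Gamma(R)$. Constant depth and $2^{n(\Gamma(R)+\varepsilon)}$ wires suffice for reliable decoding. With depth $o(n/\log n)$ and $2^{n(\Gamma(R)-\varepsilon)}$ wires, the probability of correct decoding tends to zero. No complexity assumption is used. At points with positive rates on a face of the polytope, $\Gamma$ is the largest of the exponents of the groups named by the face's label. In this model, therefore, decoding those groups successively loses nothing in the exponent.

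## 1 Introduction

Each product input distribution on an $M$-user discrete memoryless multiple-access channel (MAC) defines a polytope $\mathcal R$ of rate tuples. Together these polytopes make up the asynchronous capacity region [2, 3]. Random codes are reliable throughout the interior of $\mathcal R$, but the effort of decoding them appears to vary greatly. Below a vertex the receiver can treat the users one by one, which takes about $2^{n\max_iR_i}$ tests. Elsewhere the textbook receiver tests all $2^{n(R_1+\dots+R_M)}$ tuples of codewords.

Marina and Rimoldi [1], extending [4], described the cases in between. They give each face of $\mathcal R$ a label that divides the users into groups, and only users of the same group have to be searched jointly. Rate splitting [5] avoids the joint search by changing the codes. These results leave open whether the original codes need a joint search, and how large it must be. The lower bounds we know of concern particular algorithms. They cover sequential decoding [6] and, for the related problem of finding a correlated pair in two random lists, algorithms that sort the lists into buckets [7, 8].

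We find the exact size exponent of small-depth circuits that decode i.i.d. random codes, for every discrete memoryless MAC and every interior point of $\mathcal R$. For two users, with $\Delta(S)=\sum_{i\in S}R_i-I(X_S;Y)$, it is the largest of $R_1$, $R_2$ and

$$
\min_U\max\big\{\Delta(\{1\})+I(U;X_2|X_1,Y),\ \ \Delta(\{2\})+I(U;X_1|X_2,Y),\ \ \Delta(\{1,2\})+I(X_1;X_2|U,Y)\big\}.
$$

For more users, an expression of this form is the cost of merging the candidate lists of two groups, and one optimizes over the order of the merges.

The closest earlier result is on average-case subgraph isomorphism. Rossman [9] and Li, Razborov and Rossman [10] proved bounded-depth lower bounds for that problem, and Rosenthal [11] gave matching circuits. Our converse uses Rossman's idea of tracking the part of a planted object to which each gate is sensitive. In the subgraph problem, two partial solutions interact only through shared vertices. On a noisy channel they may be merely correlated, and pairing them up has a cost of its own. To capture that cost we bound the probability that two gates are sensitive simultaneously, and extract $U$ from this event. The extraction is a single-letterization of the kind used for small-set expansion in [12]. The three information terms above are the coordinates of the region of tension of [13]. Our decoder uses Dubiner's bucketing [7], applied blockwise as in [14].

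The model has two restrictions. The wiring is fixed before the codebooks are drawn, so the converse says nothing about decoders built for one structured code. The depth is $o(n/\log n)$, which excludes methods based on fast matrix multiplication. Such methods can beat bucketing for weakly correlated pairs [15].

Section 2 defines the model and the exponent. Section 3 constructs the decoder (Theorem 6), and Section 4 proves the converse (Theorem 9). Section 5 treats the faces of $\mathcal R$ and three examples, and Section 6 is a summary.

## 2 Merging groups of users

Let $X_1,\dots,X_M$ be the independent channel inputs and $Y$ the output. All alphabets are finite, $M$ is fixed, and logarithms are to base 2. With $R(S)=\sum_{i\in S}R_i$,

$$
\mathcal R=\{R\in\mathbb R_+^M:\ R(S)\le I(X_S;Y|X_{S^c})\text{ for all }S\subseteq[M]\}.
$$

A point is *interior* if all its rates are positive and all constraints with $S\neq\emptyset$ are strict.

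User $i$ has $N_i=\lceil 2^{nR_i}\rceil$ codewords $C_i(j)$ of length $n$, and we put $N_S=\prod_{i\in S}N_i$. All codeword symbols are independent, and those of user $i$ are distributed as $X_i$. The messages $m_i$ are independent and uniform. The words $\mathbf x_i=C_i(m_i)$ are sent in the same $n$ channel uses, and $\mathbf y$ is received.

**Definition 1.** A *decoder* is a circuit of NOT gates and of AND and OR gates of unbounded fan-in. Its inputs are the symbols of $\mathbf y$ and of the codebooks, each written in binary. Its outputs are estimates of the $M$ messages. Its *size* is its number of wires, output wires included. Its *success probability* is the probability that all estimates are correct, averaged over codebooks, messages and channel.

Every function of $\ell$ bits has a circuit of constant depth and size $O(\ell2^\ell)$. Consider a parity of $O(n)$ bits, or a test on the joint type of a fixed number of sequences. It can be computed by first counting within runs of $\sqrt n$ positions and then combining the counts. This takes constant depth and size $2^{o(n)}$. Hence the size of a typicality decoder agrees, in the exponent, with the number of alternatives it searches.

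Let $A\subsetneq[M]$ be a set of users that are already decoded. Put $Y_A=(Y,X_A)$ and $\mathbf y_A=(\mathbf y,\mathbf x_A)$. For $S\subseteq A^c$ define

$$
\Delta_A(S)=R(S)-I(X_S;Y_A)=R(S)-H(X_S)+H(X_S|Y_A). \tag{1}
$$

Since the inputs are independent,

$$
\Delta_A(S)+\Delta_A(T)-\Delta_A(S\cap T)-\Delta_A(S\cup T)=I(X_S;X_T|X_{S\cap T},Y_A)\ge0. \tag{2}
$$

**Definition 2.** The *cost of merging* $S,T\subseteq A^c$ is

$$
\Theta_A(S,T)=\min_U\max\left\{
\begin{array}{l}
\Delta_A(S)+I(U;X_T|X_S,Y_A),\\
\Delta_A(T)+I(U;X_S|X_T,Y_A),\\
\Delta_A(S\cup T)+I(X_S;X_T|X_{S\cap T},U,Y_A)
\end{array}\right\}, \tag{3}
$$

where $U$ ranges over finite random variables jointly distributed with $(X_{S\cup T},Y_A)$. Let $\mathcal G_A(\theta)$ be the smallest family of sets with the following two properties.

1. It contains $\emptyset$ and the singletons of $A^c$.
2. If it contains $S$ and $T$, and $\Theta_A(S,T)\le\theta$, then it contains all subsets of $S\cup T$.

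Let $\kappa_A$ be the least $\theta\ge0$ with $A^c\in\mathcal G_A(\theta)$. The *search exponent* is

$$
\Gamma(R)=\max\Big\{\max_iR_i,\ \max_{A\subsetneq[M]}\kappa_A\Big\}.
$$

By Carathéodory's theorem, $U$ needs at most three more letters than $(X_{S\cup T},Y_A)$. The minimum in (3) is therefore attained, and it is continuous in the three values of $\Delta_A$ and in the law of $(X_{S\cup T},Y_A)$. Each $\kappa_A$ is obtained from finitely many merging costs by taking minima and maxima. So $\Gamma$ is continuous in $R$.

We use standard facts on typicality [16, Chapter 2]. Cut the $n$ positions into a fixed number $d$ of blocks of nearly equal length. A tuple of sequences is *typical* if, in each block, the frequency of every tuple of letters is within a factor $1\pm\eta$ of its probability. The letter $\delta$ denotes positive quantities that tend to zero with $\eta$, do not depend on $n$ or $d$, and may change from line to line. Inequalities are for large $n$, and "whp" means with probability tending to one. For random variables $F,G$:

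- **(T1)** An i.i.d. tuple is typical whp, and subtuples of typical tuples are typical. A typical $\mathbf f$ has probability $2^{-n(H(F)\pm\delta)}$.
- **(T2)** At most $2^{n(H(F|G)+\delta)}$ sequences $\mathbf f$ are typical with a given $\mathbf g$. An independent i.i.d. $\mathbf f$ is one of them with probability at most $2^{-n(I(F;G)-\delta)}$.
- **(T3)** If $\mathbf g$ is i.i.d., then whp each of its blocks, of length $n'$, has at least $2^{n'(H(F|G)-\delta)}$ typical partners.

Let $\mathcal T$ be the event that $(\mathbf x_1,\dots,\mathbf x_M,\mathbf y)$ is typical.

## 3 Tables, keys, and a decoder

We first show that circuits can look up and join data with little overhead. A *table* of length $K$ is an array of $K$ entries, each blank or a string of at most $cn$ bits. In the next two lemmas $c$ and $\varepsilon>0$ are constants, $K\le2^{cn}$, and $n$ is large. The depth may depend on $c$ and $\varepsilon$. A *randomized circuit* is a distribution on circuits that all obey the stated bounds.

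The first lemma is a form of hashed routing with combining [17].

**Lemma 3.** There is a randomized circuit of constant depth and size at most $K2^{\varepsilon n}$ that takes a table of $K$ writes (key, value) and a table of $K$ reads (key). It answers each read with a blank or with the value of a write that has the same key. For every input, with probability at least $1-2^{-n}$, no read for which such a write exists receives a blank.

*Proof:* Let $\ell=\lceil3c/\varepsilon\rceil$, and let $q$ be the least power of two with $q^\ell\ge4(\ell+1)K$. Then $q^\ell=O(K)$ and $q=O(2^{\varepsilon n/3})$. Build levels $0,\dots,\ell$, each with node set $[q]^\ell$. Wire the writes to level 0 by a uniformly random injection, and likewise the reads. Let $h$ be a uniformly random $\mathbb F_2$-affine map from keys to $[q]^\ell$.

The *route* of a request replaces the digits of its starting node, one per level, by those of $h(\text{key})$. Each node keeps and forwards the first write and the first read that reach it. Answers then travel backwards. The answer at a last-level node is the write it holds. Any other node that holds a read copies the answer of the next node on that read's route. A read accepts the answer at its starting node if the keys agree. The size is $O(K)\,q^2\,2^{o(n)}$.

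Fix a read and a write with the same key. Two reads, or two writes, with different keys meet at a given level with probability at most $q^{-\ell}$. So with probability at least $1-2(\ell+1)Kq^{-\ell}\ge1/2$, neither of the two fixed routes is met by a request of its kind with another key. The next node of a route depends only on the current node and the key. By induction, every node on either route then holds a request of that kind with the right key. Both routes end at the same node, so the read is answered.

Running $\lceil(c+1)n\rceil$ independent copies gives the claim for all reads at once. $\square$

Given a left and a right table whose entries carry keys, call a pair of entries *matching* if their keys agree. The next proof uses isolation by subsampling [18].

**Lemma 4.** There is a randomized circuit of constant depth and size at most $K2^{\varepsilon n}$ that maps two tables of length $K$ to a table of matching pairs of length $O(n^3K)$, with the following property. Fix the input and a nonempty set $\mathcal P$ of matching pairs such that at most $K$ matching pairs lie outside $\mathcal P$. Then the output contains a member of $\mathcal P$ with probability at least $1-2^{-n}$.

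*Proof:* A trial chooses $a$ and $b$ independently and uniformly among the powers of two below $2K$. It then applies Lemma 3 three times, as follows.

1. Mark each left entry with probability $1/a$ and each right entry with probability $1/b$. A left entry is *active* if it is marked and matches a marked right entry.
2. Write each active entry into a uniformly random one of $\lceil16K/b\rceil$ slots.
3. Write each right entry, marked or not, under its key extended by a uniformly random tag in $[8b]$.

For each slot and each tag, read the left entry in the slot, read the right entry with the same key and that tag, and output the pair. There are $O(K)$ outputs.

Let $\Lambda$ be the set of left entries that occur in $\mathcal P$, and suppose that $a/2<|\Lambda|\le a$. With probability at least $1/(2e)$, exactly one entry $\lambda\in\Lambda$ is marked. Condition on such left marks, and choose $(\lambda,\rho)\in\mathcal P$. The marked left entries occur in at most $2K$ matching pairs.

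Suppose also that the number of entries matching $\lambda$ lies in $(b/2,b]$. Then $\lambda$ is active with probability at least $1-e^{-1/2}>3/8$. The expected number of active entries is at most $2K/b$, so another one shares the slot of $\lambda$ with probability at most $1/8$. Another right entry shares the key and tag of $\rho$ with probability at most $1/8$. Thus $(\lambda,\rho)$ is output with probability at least $1/8-3\cdot2^{-n}$.

There are $O(n)$ choices for each of $a$ and $b$. A trial therefore succeeds with probability $\Omega(n^{-2})$, and $O(n^3)$ parallel trials suffice. $\square$

The next lemma decodes at least one further user.

**Lemma 5.** Let $R$ be interior, $A\subsetneq[M]$ and $\varepsilon>0$. There is a randomized circuit of constant depth and size at most $2^{n(\Gamma(R)+\varepsilon)}$ that, given the codebooks and $\mathbf y_A$, whp outputs a nonempty set $B\subseteq A^c$ together with $m_B$ and $\mathbf x_B$.

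*Proof:* We drop the subscript $A$ from $\Delta$, $\Theta$, $Y$ and $\mathbf y$. A *record* on $W\subseteq A^c$ is a tuple of indices $(j_i)_{i\in W}$ together with the codewords $C_i(j_i)$. It is *typical* if these codewords are typical with $\mathbf y$. Its *agreement set* is $\{i:j_i=m_i\}$, and the *true* record has agreement set $W$. A set is *revealing* if it has a subset on which $\Delta<0$. A record is revealing if its agreement set is, and *ordinary* otherwise.

*Counting ordinary records.* Let $\varphi\ge0$ be a function of $\mathbf y$ and of the codewords of a record on $W$. Let $\mathbb E_0$ denote expectation when these codewords are drawn independently of $\mathbf y$. Then

$$
\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{\text{ordinary records on }W}\varphi\Big]\le2^{n\delta}N_W\,\mathbb E_0\varphi . \tag{4}
$$

Indeed, at most $N_W/N_B$ records have agreement set $B$. On typical sequences, the law of $(\mathbf x_B,\mathbf y)$ is at most $2^{n(I(X_B;Y)+\delta)}$ times the product law. These records therefore contribute at most $2^{n(\delta-\Delta(B))}N_W\mathbb E_0\varphi$, and $\Delta(B)\ge0$ when they are ordinary. In particular, (T2) gives

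$$
\mathbb E\big[\mathbf 1_{\mathcal T}\cdot\#\{\text{ordinary typical records on }W\}\big]\le2^{n(\Delta(W)+\delta)}. \tag{5}
$$

*A revealing record suffices.* Let $B$ be inclusion-minimal with $\Delta(B)<0$. Every record on $B$ other than the true one is ordinary. By (5), for small $\eta$, the true record is whp the only typical record on $B$. A revealing record restricts to the true record on some such $B$. Given a table that contains a revealing record, we can thus finish by testing the restrictions of all entries to all such sets $B$.

If a singleton is revealing, its codebook is such a table. Otherwise, list the merges of nonempty sets that generate $\mathcal G_A(\kappa_A)$, in the order of generation. Stop at the first merge whose union is revealing. There is one, since $\Delta(A^c)<0$ at an interior point. Every operand $W$ of a listed merge is not revealing and satisfies $0\le\Delta(W)\le\kappa_A$.

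We carry out the merges in order. We show that whp each merge before the last produces a table containing the true record on its union, and that the last produces a table containing a revealing record. Each step uses fresh randomness.

*Preparing an operand $W$.* The set $W$ is a singleton or a subset of an earlier union. Take the corresponding codebook or table, restrict its records to $W$, and blank those that are not typical. Using Lemma 3, write each remaining record under a random affine hash of its indices, and read all hash values. All records on $W$ are ordinary. By (5), a hash of $n(\Delta(W)+\delta)$ bits whp separates the true record from all other typical ones. We obtain a table $L_W$ of length at most $2^{n(\Delta(W)+\delta)}$ whose records are distinct and whp include the true one.

*Merging $S$ and $T$.* Put $W=S\cup T$ and $Q=S\cap T$, and let $U$ attain (3). For each block, of length $n'$, form a random set of $U$-sequences by including each sequence independently with probability

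$$
\min\{1,\ 2^{-n'(H(U|X_W,Y)-2\delta_0)}\},
$$

where $\delta_0$ is the $\delta$ of (T3). Let $\mathcal U$ be the product of these $d$ sets. By (T3), whp some $\mathbf u^*\in\mathcal U$ is typical with $(\mathbf x_W,\mathbf y)$.

By (T2) and Markov's inequality, whp at most $2^{n'(I(U;X_T|X_S,Y)+\delta)}$ included sequences are typical with $(\mathbf x_S,\mathbf y)$ in each block. For every record of $L_S$ and every block, list the included sequences typical with that record and $\mathbf y$, and truncate the list at this length. The list is a function of $O(n/d)$ bits, so it has a circuit of constant depth and size $2^{O(n/d)}$.

Make one copy of the record for each concatenation $\mathbf u$ of listed sequences, and give the copy the key $(\mathbf u,j_Q)$. Do the same for $L_T$. By the first two terms of (3), both new tables have length at most $2^{n(\Theta(S,T)+\delta)}$. Whp both true records occur with the key $(\mathbf u^*,m_Q)$.

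A matching pair is determined by a record on $W$ and a sequence $\mathbf u\in\mathcal U$. The pair $(\mathbf u,\mathbf y)$ must be typical with the $S$-part of the record, and also with its $T$-part. Let $\varphi$ count the sequences $\mathbf u\in\mathcal U$ with this property. Averaging over $\mathcal U$ as well, (T2) gives

$$
\begin{aligned}
\tfrac1n\log(N_W\mathbb E_0\varphi)
&\le R(W)+I(U;X_W|Y)-I(X_S;U,Y)-I(X_{T\setminus S};X_Q,U,Y)+\delta\\
&=\Delta(W)+I(X_S;X_T|X_Q,U,Y)+\delta .
\end{aligned}
$$

The equality uses $I(X_W;U,Y)=I(X_S;U,Y)+I(X_{T\setminus S};X_S,U,Y)$. The last line is the third term of (3), up to $\delta$. By (4) and Markov's inequality, whp at most $K=2^{n(\kappa_A+\delta)}$ matching pairs give ordinary records.

Apply Lemma 4, with $\mathcal P$ the set of matching pairs that give the true record or a revealing record. Before the last merge there are no revealing records, so we obtain the true record. In the last merge the true record is itself revealing, so we obtain a revealing record.

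The number of steps is bounded in terms of $M$. The size bound follows by taking $d$ large, and taking $\eta$ and the overhead in Lemmas 3 and 4 small. $\square$

**Theorem 6.** Let $R$ be interior and $\varepsilon>0$. There are decoders of constant depth and size at most $2^{n(\Gamma(R)+\varepsilon)}$ whose success probability tends to one.

*Proof:* Use $M$ stages, each containing the circuit of Lemma 5 for every $A$, with $\varepsilon/2$ in place of $\varepsilon$. Start with $A=\emptyset$. While $A\ne[M]$, a stage selects the output of the circuit for the current $A$ and replaces $A$ by $A\cup B$. Whp all these circuits are correct when given the true $\mathbf y_A$. In that event all messages are found. Finally, fix the randomness so that the success probability does not decrease. $\square$

## 4 Sensitivity and the size of a decoder

A *ticket* for user $i$ is a pair $\tau_i=(j,\mathbf x)$, and *planting* it overwrites $C_i(j)$ by $\mathbf x$. Let $\mu_S$ be the law of independent tickets $\tau_S=(\tau_i)_{i\in S}$ with uniform indices and with sequences drawn like codewords. Call $\tau_S$ *critical* for a circuit $g$ at the codebooks $C$ if the function

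$$
B\mapsto g(C\text{ with }\tau_B\text{ planted}),\qquad B\subseteq S,
$$

depends on every $i\in S$.

We use Håstad's switching lemma [19] in the form of [20, Section 4.4]. Let $f$ be a DNF or CNF of width at most $w$. Leave each variable free independently with probability $p$, and set the others uniformly at random. Then the restricted function has decision-tree depth at least $t$ with probability at most $(5pw)^t$.

In the next two lemmas, fix a constant $c$ and a function $D(n)=o(n/\log n)$. A circuit is *shallow* if its size is at most $2^{cn}$ and its depth is at most $D(n)$. Both lemmas hold uniformly over shallow circuits.

**Lemma 7.** Fix $\eta,L>0$. For large $n$, every shallow circuit $g$ on the codebooks with at most $2^M$ outputs, and every $S$,

$$
\Pr_C\big[\mu_S\{\tau_S\text{ critical for }g\text{ at }C\}>2^{\eta n}/N_S\big]\le2^{-Ln}.
$$

*Proof:* Let $r=|S|\ge1$, since the case $S=\emptyset$ is trivial. Draw two independent copies $C^0,C^1$ of the codebooks and independent uniform bits $\xi_{ij}$. Set $C_i(j)=C_i^{\xi_{ij}}(j)$. Given $C^0$ and $C^1$, every input of $g$ is a constant or a literal in $\xi$.

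Let $Z$ count the index tuples $(j_i)_{i\in S}$ such that $g$, with all other bits fixed as in $\xi$, depends on each of the $r$ bits $\xi_{ij_i}$. The unselected codewords are independent of $C$, so

$$
\mathbb E[Z|C]=N_S\,\mu_S\{\tau_S\text{ critical}\}.
$$

Put $t=n^2$ and $p=(10t)^{-D(n)}=2^{-o(n)}$. Declare each bit free with probability $p$, independently of $\xi$, and fix the others as in $\xi$. This restriction is a composition of $D(n)$ restrictions with parameter $1/(10t)$. An OR of decision trees of depth $t$ is a DNF of width $t$, and an AND of such trees is a CNF of width $t$. Apply the switching lemma level by level. Except with probability $2^{cn-t}$, every output of $g$ becomes a decision tree of depth at most $t$.

Let $Z'$ be the number of tuples counted by $Z$ whose bits are all free. Suppose the trees exist. Let $J$ be the set of bits of such a tuple, and let $J'\subsetneq J$. Some bit of $J\setminus J'$ is queried by some tree at one of the $2^{|J'|}$ points that agree with $\xi$ outside $J'$. Otherwise no output would depend on $J\setminus J'$. So $J$ can be built one bit at a time, with at most $4^Mt$ choices per step, and $Z'\le(4^Mt)^r$.

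Any $k$ tuples are all free with probability at least $p^{rk}$. For fixed $k$, therefore,

$$
\mathbb EZ^k\le p^{-rk}\,\mathbb E(Z')^k\le p^{-rk}\big[(4^Mt)^{rk}+2^{cn-t}N_S^k\big]=2^{o(n)}.
$$

By Jensen's inequality the same bound holds for the $k$th moment of $\mathbb E[Z|C]$. Markov's inequality with $k>L/\eta$ gives the claim. $\square$

Now fix $A\subsetneq[M]$ and take $d=1$. Generate the communication experiment in a different order. Draw background codebooks $C$, uniform messages $m$, and an i.i.d. tuple $(\mathbf x_1,\dots,\mathbf x_M,\mathbf y)$ from the joint law of inputs and output, all three independently. Put $\tau_i=(m_i,\mathbf x_i)$. For $B\subseteq A^c$, let $C[B]$ be $C$ with $\tau_{A\cup B}$ planted. Then $(C[A^c],m,\mathbf y)$ has the law of the original experiment.

For a circuit $g$, let $\sigma(g)$ be the random set of users in $A^c$ on which the function $B\mapsto g(\mathbf y,C[B])$ depends. The next lemma is the main step of the converse.

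**Lemma 8.** For shallow circuits $g_1,g_2$ with one output each, and for $S,T\subseteq A^c$,

$$
\Pr[\mathcal T,\ \sigma(g_1)=S,\ \sigma(g_2)=T]\le2^{-n(\Theta_A(S,T)-\delta)}.
$$

*Proof:* Put $W=S\cup T$, $Q=S\cap T$, $S'=S\setminus Q$ and $T'=T\setminus Q$. Let $V=(C,\mathbf y,\tau_A)$ and $V'=(V,\tau_Q)$. If $\sigma(g_1)=S$, then two things hold at $C$.

- The tuple $\tau_S$ is critical for $g_1$ with $\mathbf y$ and $\tau_A$ hardwired.
- The tuple $\tau_{S'}$ is critical for the circuit with $2^{|Q|}$ outputs obtained by also hardwiring $\tau_{Q'}$, one output for each $Q'\subseteq Q$.

The same holds for $g_2$ and $T$. The hardwired data are independent of $C$. Apply Lemma 7 to these four circuits, with $c+1$ in place of $c$ and $L=|\Theta_A(S,T)|+1$. Remove the four exceptional events from the event in the statement, and call the remainder $\mathcal E$. We may assume that $\Pr[\mathcal E]>0$, and we write $\Pr[\mathcal E]=2^{-n\beta}$. It suffices to prove that $\beta\ge\Theta_A(S,T)-\delta$.

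From now on, entropies of sequences and tickets are taken under the law conditioned on $\mathcal E$. Define

$$
a=\tfrac1nH(\tau_Q|V),\qquad h=\tfrac1nH(\mathbf x_{S'},\mathbf x_{T'}|V'),
$$

$$
h_S=\tfrac1nH(\mathbf x_{S'}|V'),\qquad b_S=\tfrac1nH(m_{S'}|V',\mathbf x_{S'}),
$$

and define $h_T,b_T$ in the same way.

A ticket tuple on $S$ with typical sequences has $\mu_S$-measure at least $2^{-n(H(X_S)+\delta)}/N_S$. On $\mathcal E$, given $V$, the tuple $\tau_S$ therefore takes at most $2^{n(H(X_S)+\delta)}$ values. Likewise, given $V'$, the tuple $\tau_{S'}$ takes at most $2^{n(H(X_{S'})+\delta)}$ values. Hence

$$
a+h_S+b_S\le H(X_S)+\delta,\qquad h_S+b_S\le H(X_{S'})+\delta,\qquad b_S\le R(S')+\delta. \tag{6}
$$

The same three inequalities hold for $T$.

The divergence of the conditioned law from the original law is $n\beta$. Under the original law, a typical value of $\tau_W$ has probability at most $2^{-n(R(W)+H(X_W|Y_A)-\delta)}$ given $V$. Also $H(\tau_W|V)\le n(a+h+b_S+b_T)$. The chain rule for divergence gives

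$$
\beta\ge R(W)+H(X_W|Y_A)-a-h-b_S-b_T-\delta. \tag{7}
$$

Let $J$ be an independent uniform position, and let $(\tilde X_W,\tilde Y)$ be the $J$th letter of $(\mathbf x_W,\mathbf y_A)$. Since $\mathcal E\subseteq\mathcal T$, its law is within $\eta$ of that of $(X_W,Y_A)$. Let $U$ consist of $J$, $V'$ and the first $J-1$ letters of $(\mathbf x_{S'},\mathbf x_{T'})$. Then $U$ determines $\tilde X_Q$ and $\tilde Y$. By the chain rule for entropy,

$$
H(\tilde X_{S'},\tilde X_{T'}|U)=h,\qquad H(\tilde X_{S'}|U)\le h_S,\qquad H(\tilde X_{T'}|U)\le h_T. \tag{8}
$$

We evaluate the terms of (3) for this $U$. For the first term,

$$
\begin{aligned}
\Delta_A(S)+I(U;\tilde X_T|\tilde X_S,\tilde Y)
&\overset{(a)}\le R(S)-H(X_S)+H(X_W|Y_A)-h+h_S+\delta\\
&\overset{(b)}\le R(S)+H(X_W|Y_A)-a-h-b_S+\delta\\
&\overset{(c)}\le\beta+\delta .
\end{aligned}
$$

Here (a) uses (1), (8) and continuity of entropy, (b) uses the first inequality of (6), and (c) uses (7) and $b_T\le R(T')+\delta$. The second term is symmetric. For the third term,

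$$
\begin{aligned}
\Delta_A(W)+I(\tilde X_S;\tilde X_T|\tilde X_Q,U,\tilde Y)
&\le R(W)-H(X_W)+H(X_W|Y_A)+h_S+h_T-h\\
&\le\beta+\delta .
\end{aligned}
$$

The last step follows from (7) and from

$$
a+h_S+b_S+h_T+b_T\le H(X_S)+H(X_{T'})+\delta=H(X_W)+\delta,
$$

which combines the first inequality of (6) for $S$ with the second for $T$.

All three terms are thus at most $\beta+\delta$. Continuity of the minimum in (3) gives $\Theta_A(S,T)\le\beta+\delta$. $\square$

**Theorem 9.** Let $R$ be interior and $\varepsilon>0$. For every sequence of decoders of depth $o(n/\log n)$ and size at most $2^{n(\Gamma(R)-\varepsilon)}$, the success probability tends to zero.

*Proof:* A decoder of size $s$ is wired to at most $s$ codewords of user $i$. Its wired inputs have the same law for every value of $m_i$ outside this set of codewords. So it finds $m_i$ with probability at most $(s+1)/N_i$. This proves the theorem when $\Gamma(R)=\max_iR_i$.

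Otherwise choose $A$ with $\kappa_A=\Gamma(R)$, and decrease $\varepsilon$ so that $\Gamma(R)-\varepsilon>\max_iR_i$. Append to the decoder a circuit that looks up the codewords with the estimated indices and tests whether they are typical with $\mathbf y$. It rejects if an index is out of range. The resulting circuit $f$ has one output, depth $o(n/\log n)$ and size $s'\le2^{n(\Gamma(R)-\varepsilon)+1}$.

For $B\subsetneq A^c$, the expected number of tuples of $C[B]$ that are typical with $\mathbf y$ is at most

$$
\sum_{F\subseteq A\cup B}2^{n(R(F^c)-I(X_{F^c};Y|X_F)+\delta)}.
$$

This tends to zero for small $\eta$, because $R$ is interior and $F\ne[M]$. So whp $f(\mathbf y,C[B])=0$ for all $B\subsetneq A^c$. If in addition $\mathcal T$ holds and the decoder succeeds, then $f(\mathbf y,C[A^c])=1$, and hence $\sigma(f)=A^c$.

Replace each AND and OR gate of $f$ by a tree of gates of fan-in two. There are at most $s'$ new gates. Each computes the AND or the OR of some inputs of an original gate, so its function has a shallow circuit.

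Let $\theta=\Gamma(R)-\varepsilon/2$. Then $A^c\notin\mathcal G_A(\theta)$. An input bit has $|\sigma|\le1$, negation preserves $\sigma$, and a gate $g$ with inputs $g_1,g_2$ satisfies $\sigma(g)\subseteq\sigma(g_1)\cup\sigma(g_2)$. Suppose that $\sigma(f)=A^c$, and take the first gate, in topological order, whose set $\sigma$ lies outside $\mathcal G_A(\theta)$. Its two inputs have sets $S,T\in\mathcal G_A(\theta)$. By Definition 2, $\Theta_A(S,T)>\theta$.

Apply Lemma 8 with a union bound over gates and over pairs $(S,T)$. The success probability is at most

$$
o(1)+s'\,4^M\,2^{-n(\theta-\delta)},
$$

which tends to zero once $\delta<\varepsilon/2$. $\square$

## 5 Faces, groups, and examples

Let $S_1\supset\dots\supset S_k$ be nonempty sets of users. The face with label $(S_1,\dots,S_k)$ consists of the points of $\mathcal R$ at which the constraints for these sets hold with equality. Put $S_0=[M]$, $S_{k+1}=\emptyset$ and $G_j=S_j\setminus S_{j+1}$, omitting $G_0$ if it is empty.

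The decoder of [1, Section 3] treats $G_0,\dots,G_k$ in this order. Group $G_j$ sees the channel with inputs $X_{G_j}$ and output $(Y,X_{S_j^c})$. Let $\Gamma_j$ be the search exponent of that channel. The next theorem shows that the codebooks of later groups do not help in decoding an earlier group.

**Theorem 10.** If $R$ has positive coordinates and lies on the face with label $(S_1,\dots,S_k)$, then

$$
\Gamma(R)=\max_j\Gamma_j(R_{G_j}).
$$

*Proof:* The condition $R\in\mathcal R$ says that $[M]$ minimizes $\Delta_\emptyset$. The equalities of the face say that every $S_{j+1}^c$ minimizes it too. It follows that $R_{G_j}$ lies in the polytope of its group channel, as in [1, Theorem 7].

For $0<t<1$, the points $tR$ and $tR_{G_j}$ are interior. Chain the group decoders of Theorem 6, giving each the codewords found before it. Averaged over their codebooks, the later users act as i.i.d. noise, so the chain succeeds whp. Theorem 9 gives $\Gamma(tR)\le\max_j\Gamma_j(tR_{G_j})$. Letting $t\to1$ proves one inequality.

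For the other, fix $j$ and $A'\subsetneq G_j$. Put $A=S_j^c\cup A'$ and $G=G_j\setminus A'$. Since $A\cup G=S_{j+1}^c$, the set $G$ minimizes $\Delta_A$. By (2),

$$
\Delta_A(W\cap G)\le\Delta_A(W)\qquad\text{for all }W\subseteq A^c. \tag{9}
$$

For $S,T\subseteq A^c$ write $S^\circ=S\cap G$ and $T^\circ=T\cap G$. We claim that $\Theta_A(S^\circ,T^\circ)\le\Theta_A(S,T)$.

Take $U$ optimal for $(S,T)$ and adjoin $X_{S\cap T}$ to it, which changes no term of (3). Use this $U$ for $(S^\circ,T^\circ)$. The third term does not increase, by (9) and monotonicity of mutual information. For the first term,

$$
\begin{aligned}
I(U;X_{T^\circ}|X_{S^\circ},Y_A)-I(U;X_T|X_S,Y_A)
&\overset{(a)}\le I(X_S;X_{T^\circ}|X_{S^\circ},Y_A)\\
&\overset{(b)}=\Delta_A(S)+\Delta_A(S^\circ\cup T^\circ)-\Delta_A(S^\circ)-\Delta_A(S\cup T^\circ)\\
&\overset{(c)}\le\Delta_A(S)-\Delta_A(S^\circ),
\end{aligned}
$$

where (a) is the chain rule, (b) is (2), and (c) is (9) with $W=S\cup T^\circ$. The second term is symmetric, and the claim follows.

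On subsets of $G$, the function $\Theta_A$ is also the merging cost of the group channel with decoded set $A'$. Intersecting all sets with $G$ therefore turns a sequence of merges that reaches $A^c$ into one that reaches $G$, at no greater cost. So the value $\kappa_{A'}$ of the group channel is at most $\kappa_A$. Hence $\Gamma_j(R_{G_j})\le\Gamma(R)$. $\square$

We finish with three channels. Here $h_2$ is the binary entropy function.

**Corollary 11.** Let $R$ be interior.

(i) If $M=2$ and $X_1$ is a function of $(X_2,Y)$, then $\Gamma(R)=\max\{R_1,R_2\}$.

(ii) If $Y=X_1\oplus\dots\oplus X_M$, with $M\ge2$, uniform binary inputs and all rates equal to $r$, then $\Gamma(R)=\lceil M/2\rceil r$.

(iii) Let $Y=X_1\oplus X_2\oplus Z$, with uniform binary inputs and independent noise $Z\sim\mathrm{Bernoulli}(p)$, where $0<p<1/2$. If $R_1=R_2=r=1-h_2(\alpha)$ with $\alpha<1/2$, then

$$
\frac r{1-p}\le\Gamma(R)\le(1-p)\Big[1-h_2\Big(\frac{\alpha-p/2}{1-p}\Big)\Big].
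$$

The ratio of the two bounds tends to one as $r\to0$.

*Proof:* (i) The choice $U=X_1$ makes all three information terms in (3) vanish. Moreover $\Delta_\emptyset(\{i\})\le R_i$ and $\Delta_\emptyset(\{1,2\})<0$.

(ii) For $S\subsetneq A^c$ we have $\Delta_A(S)=|S|r$. With $A=\emptyset$, the first merge with union $[M]$ has a proper subset of size at least $\lceil M/2\rceil$ as an operand. This gives the lower bound. For the upper bound, split $A^c$ into two halves and build each half one user at a time, with $U$ constant. Then merge the halves, with $U$ the sum of the inputs in the first half. All information terms vanish.

(iii) Put $I=I(U;X_1,X_2|Y)$ and $I_i=I(U;X_i|Y)$. The three terms of (3) are

$$
r+I-I_1,\qquad r+I-I_2,\qquad 2r+I-I_1-I_2.
$$

Given $Y$, the bits $X_1$ and $X_2\oplus Y$ are uniform and differ with probability $p$. For such a pair, the entropic form [21] of binary hypercontractivity [20, Chapter 10] states that $I_1+I_2\le2(1-p)I$ for every $U$. Average the three terms with weights $w,w,1-2w$, where $1-w=1/(2(1-p))$. The average is

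$$
\frac r{1-p}+I-\frac{I_1+I_2}{2(1-p)}\ge\frac r{1-p}.
$$

For the upper bound, note that $\alpha>p/2$ at an interior point. When $Z=0$, let $U$ be $X_1$ flipped with probability $(\alpha-p/2)/(1-p)$. When $Z=1$, let $U$ be an independent uniform bit. Then $I_1=I_2=r$, and all three terms equal $I$, which is the stated bound. The limit follows from $1-h_2(\tfrac{1-x}2)\sim x^2/(2\ln2)$. $\square$

Part (iii) is the problem of finding a correlated pair in two lists of $N=2^{nr}$ random binary strings. Its upper bound is the exponent of May and Ozerov [14]. Its lower bound shows that the cost $N^{1/(1-p)-o(1)}$, known for bucketing algorithms [7], is required of every decoder of depth $o(n/\log n)$. As $p\to1/2$, this approaches the cost $N^2$ of exhaustive search.

## 6 Summary

We have considered i.i.d. random codes on a discrete memoryless MAC, decoded by small-depth circuits that read the codebooks. At every interior point of $\mathcal R$, the least size of a reliable decoder has the single-letter exponent $\Gamma(R)$. It is attained by merging lists of candidates for growing groups of users, with an auxiliary variable chosen for each merge. At points with positive rates on a face, the label of [1] divides the problem without loss. Within a group, the search may be much smaller than the product of the codebooks or almost as large, as Table 1 shows.

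**Table 1.** Exponents of exhaustive search and of the best small-depth decoder.

| Case | Exhaustive search | $\Gamma(R)$ |
|---|---|---|
| Two users, $X_1$ determined by $(X_2,Y)$ | $R_1+R_2$ | $\max\{R_1,R_2\}$ |
| $M$-user modulo-2 adder, uniform inputs, equal rates $r$ | $Mr$ | $\lceil M/2\rceil r$ |
| Two-user modulo-2 adder with noise $p$, uniform inputs, equal rates $r\to0$ | $2r$ | $(1+o(1))\,r/(1-p)$ |
| Face with groups $G_j$, positive rates | $\max_jR(G_j)$, group by group | $\max_j\Gamma_j(R_{G_j})$ |
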